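\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}

\title{\textbf{Compressed Outerplanar Realisations of Independence Systems in Single-Source Unsplittable Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afrasyab showed that every finite loopless independence system is strongly realised by the zero-cost choices of an acyclic single-source unsplittable-flow instance, of size linear in the ground set plus the total size of the minimal forbidden sets. We remove the looplessness hypothesis, make the network outerplanar, and compress it.

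Our main result is that an \(n\)-element independence system described by integer linear equations in \(N\ge n\) binary variables has an outerplanar realisation with \(10n+2N+1\) arcs, however many equations there are. Size counts arcs, and the demands are integers of bit length polynomial in the description. Together with converse bounds, this shows that polynomial-size realisations exist exactly for the families in \(\NPpoly\), and that the optimal worst-case size is
\[
\Theta\bigl(2^{n/2}n^{-1/4}\bigr).
\]
The earlier construction has worst-case size \(\Theta(2^n\sqrt n)\).

We also realise the stable sets of every \(n\)-vertex graph in a planar network with \(15n+1\) arcs. In unrestricted acyclic networks, demands \(1\) and \(2\) suffice for all of \(\NPpoly\) at polynomial size. Bounding both the treewidth and the number of demand values forces exponential size for some cubic graphs. Finally, two-terminal series-parallel digraphs starting at the source realise only loopless systems whose forbidden pairs form a chordal graph.
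\end{abstract}

\section{Introduction}

A single-source unsplittable flow serves each of several terminals along one path from a common source. Dinitz, Garg, and Goemans proved that any fractional flow can be replaced by an unsplittable one whose load exceeds it on no arc by more than the largest demand \(D\) \cite{dgg}. Goemans conjectured that this is possible with no increase in cost. Rybin refuted the conjecture in July 2026 with an instance in which three terminals each have a zero-cost path, but no two of these paths can be used together \cite{rybin}.

Afrasyab \cite{afrasyab} asked which patterns of incompatibility can arise in this way. He defined \emph{strong realisation} and proved that every loopless independence system, with ground set \(E\) and minimal forbidden sets \(\calF\), has a strong realisation of size
\begin{equation}\label{eq:old}
O\Bigl(|E|+\sum_{F\in\calF}|F|\Bigr).
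\end{equation}
This bound is exponential even for the system of all sets with at most \(|E|/2\) elements, and the network contains the incidence graph of \(\calF\) as a minor. His paper ends with two questions. Can the gadgets be compressed? Which restrictions on the network, such as planarity, bounded genus, bounded treewidth, or series-parallel structure, limit what can be realised?

We address both questions with one network, a ladder with two rails. Each zero-cost path crosses a two-arc cut twice, and so uses up the additive allowance on both arcs. The remaining demands must then be divided exactly between the rails. The independence system is stored in the values of these demands.

\subsection{Contributions}

Write \(n=|E|\).

\begin{enumerate}
\item Every independence system, with or without loops, has an outerplanar strong realisation. A description by linear equations in \(N\) binary variables gives \(10n+2N+1\) arcs (Theorem~\ref{thm:main}). In particular, each \(|F|\) in \eqref{eq:old} can be replaced by \(\log|F|\), and size linear in nondeterministic circuit size is enough (Corollary~\ref{cor:sizes}).
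\item Any realisation with \(m\) arcs can be replaced by an outerplanar one with \(O(m^2\log m)\) arcs, and polynomial size is equivalent to membership in \(\NPpoly\) (Theorem~\ref{thm:converse}). The optimal worst-case size is \(\Theta(2^{n/2}n^{-1/4})\) (Theorem~\ref{thm:worst}).
\item The stable sets of every graph have a planar realisation of treewidth at most three with \(15n+1\) arcs (Theorem~\ref{thm:graphs}). For dense graphs, \eqref{eq:old} is quadratic.
\item In unrestricted acyclic networks, demands \(1\) and \(2\) suffice at a polynomial cost in size (Theorem~\ref{thm:two}). At bounded treewidth, no bounded number of demand values does (Theorem~\ref{thm:values}).
\item A two-terminal series-parallel digraph starting at the source realises only loopless systems whose forbidden pairs form a chordal graph (Theorem~\ref{thm:sp}). Outerplanar graphs have no \(K_4\) minor, so series-parallel structure is a restriction in the directed sense but not in the undirected sense.
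\end{enumerate}

\subsection{Scope}

We use the definition of strong realisation from \cite{afrasyab} unchanged. As there, size measures the network and not the numbers written on it. The construction of \cite{afrasyab} has unit demands, whereas the ladder has large integer demands. Theorem~\ref{thm:values} shows that a compressed construction of bounded treewidth must use many distinct demands. We claim no new bound for cost-preserving rounding.

\section{Related work}

The closest work is \cite{afrasyab}, and we know of no other general bound on realisation size. Research on rounding itself is more extensive. Traub, Vargas Koch, and Zenklusen obtained cost-preserving rounding with error \(2D\) in planar acyclic networks \cite{traub}. Majthoub Almoghrabi, Skutella, and Warode obtained error below \(D\) in series-parallel digraphs \cite{msw}. Like them, we argue along the decomposition tree in Section~\ref{sec:sp}. B\'erczi, Liu, Reis, and Tarnawski disproved the two-sided conjecture of Morell and Skutella \cite{blrt}. Kumar and Swamy obtained error \(O(D)\) with a constant-factor loss in cost in general digraphs \cite{ks}.

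Several of our tools are classical. Packing equations into the digits of integers is the standard reduction to subset sum \cite{karp}. The worst-case upper bound follows Lupanov's principle of local coding \cite{lupanov} and uses Hansel's chains \cite{hansel}; see \cite{pippenger} for the corresponding circuit problem. Hrube\v{s} and Talebanfard split the coordinates into two halves in a similar way to separate subsets of the cube by linear programs of size \(O(2^{n/2})\) \cite{ht}. Our matching lower bound is a counting argument in the manner of Shannon, as used for extended formulations by Rothvo\ss{} \cite{rothvoss}.

Theorem~\ref{thm:two} combines the chains and exits of \cite{afrasyab} with the satisfiability gadget for graph balancing \cite{eks}. Theorem~\ref{thm:values} is a fooling-set argument of the kind used in communication complexity.

\section{Model and definitions}

An \emph{instance} consists of an acyclic digraph \(G=(V,A)\) without parallel arcs, a source \(s\), terminals \(T\subseteq V\setminus\{s\}\) with real demands \(d_t>0\), nonnegative arc costs, and a flow \(x\in\R_{\ge0}^A\) that delivers \(d_t\) from \(s\) to each \(t\in T\). Its \emph{size} is \(|A|\). Put \(D=\max_td_t\) and \(d(U)=\sum_{t\in U}d_t\). Planarity and treewidth refer to the underlying undirected graph.

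A \emph{routing} chooses an arbitrary directed \(s\)--\(t\) path \(P_t\) for each terminal. It is \emph{good} (\(1\)-good in \cite{afrasyab}) if
\[
\sum_{t:\,a\in P_t}d_t\le x(a)+D\qquad\text{for all }a\in A.
\]

An \emph{independence system} is a nonempty family \(\calI\) of subsets of \(E=[n]=\{1,\dots,n\}\), \(n\ge1\), that is closed under taking subsets. Its minimal non-members form the family \(\calF\). It is \emph{loopless} if it contains all singletons.

\begin{definition}[Strong realisation \cite{afrasyab}]
Consider an instance with distinguished \emph{primary} terminals \(t_1,\dots,t_n\), each having exactly one zero-cost path \(Z_i\) from \(s\). The other terminals are \emph{auxiliary}. A routing \emph{selects} the set \(\{i:P_{t_i}=Z_i\}\). The instance \emph{strongly realises} \(\calI\) if the sets selected by good routings are exactly the members of \(\calI\).
\end{definition}

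Every strong realisation has the following two properties.
\begin{itemize}
\item[(P1)] If \(Z_i\) and \(Z_j\) share a vertex, they agree up to that vertex. Otherwise, exchanging prefixes would give \(t_i\) a second zero-cost path.
\item[(P2)] A set \(S\) belongs to \(\calI\) if and only if some good routing selects a superset of \(S\).
\end{itemize}

\begin{definition}[Binary description]
A \emph{binary description} of \(\calI\) with \(N\ge n\) variables is a system of equations \(Mz=b\), with integer coefficients, such that
\[
S\in\calI\iff\text{some solution }z\in\{0,1\}^N\text{ has }z_i=1\text{ for all }i\in S.
\]
\end{definition}

Descriptions can express inequalities and Boolean gates. An integer inequality whose slack is at most \(R\) becomes an equation after adding \(\lceil\log_2(R+1)\rceil\) variables for the binary digits of the slack. The relation \(z''=\neg(z\wedge z')\) is expressed by \(z+z'+2z''-\sigma=2\), with one extra variable \(\sigma\). Hence each gate of fan-in two costs \(O(1)\) variables.

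A \emph{nondeterministic circuit} for \(\calI\) has \(n\) ordinary inputs and some witness inputs. It accepts the incidence vector of \(S\), for some witness, exactly when \(S\in\calI\). Its size is the total number of inputs and gates, all gates having fan-in at most two. A sequence of systems \(\calI_n\subseteq2^{[n]}\) is in \(\NPpoly\) if it has such circuits of polynomial size.

\section{An outerplanar realisation theorem}\label{sec:main}

We first realise a special kind of system and then show that every independence system is of this kind. Take positive integers \(w_1,\dots,w_K\), the \emph{weights} of \(K\) \emph{items}, with sum \(W\). Take integer \emph{targets}
\[
W>B_1\ge B_2\ge\dots\ge B_n>0.
\]
Let \(\calC(w,B)\) consist of all \(S\subseteq[n]\) for which there are sets \(J_i\subseteq[K]\), \(i\in S\), with
\begin{equation}\label{eq:nested}
w(J_i)=B_i\quad(i\in S),\qquad J_i\supseteq J_j\quad(i,j\in S,\ i<j).
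\end{equation}

\subsection{Construction}

The \emph{ladder} has an upper rail and a lower rail, which are the directed paths
\[
s=a_0,a_1,\dots,a_n\qquad\text{and}\qquad u_1,v_1,u_2,v_2,\dots,u_n,v_n,u_{n+1}.
\]
It has primary terminals \(t_1,\dots,t_n\) of demand \(D=W+1\), and auxiliary terminals \(g_1,\dots,g_K\) of demands \(w_1,\dots,w_K\). We identify \(g_k\) with item \(k\). Table~\ref{tab:ladder} lists all \(7n+K+1\) arcs.

\begin{table}[ht]
\centering
\caption{The ladder. Here \(i\in[n]\), \(k\in[K]\), and \(B_0=W\).}
\label{tab:ladder}
\begin{tabular}{@{}lcl@{}}
\toprule
Arc & Cost & Flow \(x\)\\
\midrule
\(e_i:a_{i-1}\to a_i\) & 0 & \((n-i)D+B_i+1/2\)\\
\(a_i\to u_i\) & 0 & \(1/2\)\\
\(f_i:u_i\to v_i\) & 0 & \(W-B_i+1/2\)\\
\(v_i\to t_i\) & 0 & \(1/2\)\\
\(a_{i-1}\to u_i\) & 1 & \(D-1/2+B_{i-1}-B_i\)\\
\(u_i\to t_i\) & 1 & \(D-1/2\)\\
\(v_i\to u_{i+1}\) & 1 & \(W-B_i\)\\
\(a_n\to u_{n+1}\) & 1 & \(B_n\)\\
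\(u_{n+1}\to g_k\) & 1 & \(w_k\)\\
\bottomrule
\end{tabular}
\end{table}

Listing the upper rail, then the lower rail, then the terminals gives a topological order. No vertex has two entering arcs of cost zero, so the only zero-cost path to \(t_i\) is
\[
Z_i=a_0,a_1,\dots,a_i,u_i,v_i,t_i.
\]
The ladder is outerplanar. Indeed, the cycle
\[
a_0,a_1,\dots,a_n,u_{n+1},v_n,t_n,u_n,\dots,v_1,t_1,u_1,a_0
\]
contains all vertices except the leaves \(g_k\). Its chords are the edges \(u_iv_i\) and the edges of the zigzag \(u_1,a_1,u_2,a_2,\dots,u_n,a_n\), and no two of them cross.

\subsection{Fractional flow}

Primary \(i\) receives \(1/2\) along \(Z_i\) and \(D-1/2\) along
\[
Y_i=a_0,a_1,\dots,a_{i-1},u_i,t_i.
\]
The \(W\) auxiliary units start on the upper rail. Of these, \(B_{i-1}-B_i\) move to the lower rail on \(a_{i-1}\to u_i\), and the last \(B_n\) move on \(a_n\to u_{n+1}\). They all follow the lower rail to \(u_{n+1}\) and are distributed to the items there. The sum of these flows is the vector \(x\) in Table~\ref{tab:ladder}, which is therefore feasible.

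\begin{lemma}[Ladder]\label{lem:ladder}
The ladder strongly realises \(\calC(w,B)\).
\end{lemma}

\begin{proof}
Suppose that a good routing selects \(S\), and let \(i\in S\). The only arcs leaving
\[
X_i=\{a_j:j<i\}\cup\{v_j:j<i\}\cup\{u_j,t_j:j\le i\}
\]
are \(e_i\) and \(f_i\). Thus every item and every primary \(j>i\) uses at least one of them. The path \(Z_i\) places \(D\) on both. Since loads are integers, the other terminals can place at most
\begin{equation}\label{eq:room}
(n-i)D+B_i\ \text{ on }e_i,\qquad W-B_i\ \text{ on }f_i.
\end{equation}
As \(W-B_i<D\), all \(n-i\) later primaries use \(e_i\). The items therefore place at most \(B_i\) on \(e_i\) and at most \(W-B_i\) on \(f_i\). Their total weight is \(W\), so the set \(J_i\) of items using \(e_i\) has weight exactly \(B_i\).

For each \(j\), the only arc entering \(a_j\) is \(e_j\). Hence any path from \(s\) through \(e_j\) contains \(e_i\) for all \(i<j\). The sets \(J_i\) are nested, and \(S\in\calC(w,B)\).

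Conversely, let \(S\) and the sets \(J_i\) satisfy \eqref{eq:nested}. Route primary \(i\) on \(Z_i\) if \(i\in S\), and on \(Y_i\) otherwise. For an item \(k\), let \(j\) be the largest index in \(S\) with \(k\in J_j\), or \(j=0\) if there is none. Route \(k\) along the upper rail to \(a_j\), across to \(u_{j+1}\), and along the lower rail. For \(i\in S\), this path uses \(e_i\) exactly when \(k\in J_i\), and \(f_i\) exactly when \(k\notin J_i\).

We check the loads. For \(i\in S\), the bounds \eqref{eq:room} hold with equality. For \(i\notin S\), the arc \(e_i\) carries at most \((n-i)D+W\le x(e_i)+D\). For \(i\in[n]\), the arc \(a_{i-1}\to u_i\) carries at most \(D+W=2D-1\), and its fractional flow is at least \(D-1/2\). Every remaining arc carries either a single primary or only items, so its load is at most \(D\). The routing is good and selects exactly \(S\).
\end{proof}

\subsection{Choice of demands}

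\begin{lemma}[Nested subset sums]\label{lem:digits}
From a binary description of \(\calI\) with \(N\) variables, one can compute in polynomial time \(K=2N+3n\) weights and \(n\) targets such that \(\calC(w,B)=\calI\).
\end{lemma}

\begin{proof}
There are two \emph{literal items} \((k,0)\) and \((k,1)\) for each variable \(z_k\), and three \emph{fillers} for each \(i\in[n]\). We specify weights and targets digit by digit. Unspecified digits are zero. Write \(\alpha^\pm=\max(\pm\alpha,0)\).
\begin{itemize}
\item Each variable \(z_k\) has a \emph{choice digit}. It equals \(1\) in \((k,0)\), in \((k,1)\), and in every target.
\item Each row \(r\) of \(Mz=b\) has an \emph{equation digit}. It equals \(M_{rk}^+\) in \((k,1)\) and \(M_{rk}^-\) in \((k,0)\). It equals \(b_r+\sum_kM_{rk}^-\) in every target.
\item Each \(i\in[n]\) has a \emph{test digit}. It equals \(1\) in \((i,1)\), and \(1\), \(3\), and \(4\) in the three fillers of \(i\). In the target \(B_j\), it equals
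\[
5\ \text{ if }j<i,\qquad 2\ \text{ if }j=i,\qquad 1\ \text{ if }j>i.
\]
\end{itemize}
For \(z\in\{0,1\}^N\), the items \((k,z_k)\) sum to \((Mz)_r+\sum_kM_{rk}^-\) in equation digit \(r\). They match the targets in all equation digits exactly when \(Mz=b\).

A solution exists because \(\emptyset\in\calI\). Thus every digit of a target lies between zero and the sum of that digit over all items. Choose a base larger than all these sums. No carries occur, so \(w(J)=B_j\) holds exactly when it holds in every digit. All weights are positive. The targets are nonincreasing in each digit, and the choice digits give \(W>B_1\) and \(B_n>0\).

The empty set belongs to both systems. Suppose that \(S\ne\emptyset\) satisfies \eqref{eq:nested}. Each \(J_i\) contains exactly one of \((k,0)\) and \((k,1)\). Since the sets are nested, they all contain the same one, say \((k,z_k)\). The equation digits give \(Mz=b\). For \(i\in S\), test digit \(i\) of \(B_i\) shows that \(2-z_i\) is a subset sum of \(\{1,3,4\}\). Hence \(z_i=1\), and \(S\in\calI\).

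Conversely, let \(z\) be a solution with \(z_i=1\) for all \(i\in S\). For \(j\in S\), let \(J_j\) contain all items \((k,z_k)\) and, for each \(i\in[n]\), the following fillers of \(i\):
\[
\begin{array}{c|ccc}
 & j<i & j=i & j>i\\ \hline
z_i=1 & \{1,3\} & \{1\} & \emptyset\\
z_i=0 & \{1,4\} & \text{does not occur} & \{1\}
\end{array}
\]
Every digit of \(w(J_j)\) agrees with \(B_j\). Both rows are nested, so \eqref{eq:nested} holds.
\end{proof}

\begin{theorem}[Outerplanar realisation]\label{thm:main}
Every finite independence system has a strong realisation in an acyclic outerplanar network. If the system has \(n\) elements and a binary description with \(N\) variables, there is such a realisation with
\[
10n+2N+1
\]
arcs, computable in time polynomial in the encoding length of the description. Its digraph and its \(0/1\) costs depend only on \(n\) and \(N\). The demands are integers, and \(x\) is half-integral and positive on every arc.
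\end{theorem}

\begin{proof}
The inequalities \(\sum_{i\in F}z_i\le|F|-1\), for \(F\in\calF\), show that a binary description always exists. Given any description, apply Lemmas~\ref{lem:digits} and~\ref{lem:ladder}. The ladder has \(7n+(2N+3n)+1\) arcs, and the other properties can be read from Table~\ref{tab:ladder}.
\end{proof}

The ladder has treewidth two. This cannot be lowered: since \(\emptyset\in\calI\), every primary needs a second path, so no realisation is a forest.

\begin{corollary}\label{cor:sizes}
An independence system on \(n\) elements has outerplanar strong realisations of each of the following sizes:
\begin{enumerate}
\item[(a)] \(12n+1+2\sum_{F\in\calF}\lceil\log_2|F|\rceil\);
\item[(b)] \(O(C)\), if it has a nondeterministic circuit of size \(C\);
\item[(c)] \(O_r\bigl(n^{\lceil r/2\rceil}+n^{\lfloor r/2\rfloor}\log n\bigr)\), if \(r\ge2\) and all members of \(\calF\) have at most \(r\) elements.
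\end{enumerate}
\end{corollary}

\begin{proof}
For (a), the inequality for \(F\) has slack at most \(|F|-1\). For (b), express each gate by equations and require the output to be \(1\).

For (c), introduce a variable \(z_X=\prod_{i\in X}z_i\) for each \(X\subseteq E\) with \(|X|\le\lceil r/2\rceil\), using at most one gate for each. Split every \(F\in\calF\) into parts \(F'\) and \(F''\) with \(|F'|\le\lfloor r/2\rfloor\) and \(|F''|\le\lceil r/2\rceil\). If \(X\) occurs as \(F'\) for \(m_X\ge1\) forbidden sets, impose
\[
m_Xz_X+\sum_{F:\,F'=X}z_{F''}\le m_X.
\]
This holds exactly when none of these forbidden sets lies in \(\{i:z_i=1\}\). There are \(O_r(n^{\lfloor r/2\rfloor})\) inequalities, each with slack at most \(m_X=O_r(n^r)\).
\end{proof}

For example, every uniform matroid and every knapsack system with polynomially bounded integer weights has a realisation of size \(O(n)\), since one inequality describes it.

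\section{The optimal size of a realisation}

The converse bounds in this section hold for all acyclic networks and arbitrary real data.

\subsection{Polynomial size}

We use the following theorem of Muroga, Toda, and Takasu \cite{muroga}. For every real linear inequality in \(k\) variables, there is an integer inequality with the same solutions in \(\{0,1\}^k\) whose coefficients and right-hand side have \(O(k\log(k+1))\) bits.

\begin{theorem}[Converse]\label{thm:converse}
If \(\calI\) has a strong realisation with \(m\) arcs, then it has an outerplanar one with \(O(m^2\log m)\) arcs, and a nondeterministic circuit of size \(m^{O(1)}\). Consequently, the following are equivalent for a sequence of independence systems \(\calI_n\subseteq2^{[n]}\):
\begin{enumerate}
\item it has strong realisations of polynomial size;
\item it has outerplanar strong realisations of polynomial size;
\item it belongs to \(\NPpoly\).
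\end{enumerate}
\end{theorem}

\begin{proof}
Every terminal has an entering arc, so \(n\le|T|\le m\). Introduce binary variables \(z_1,\dots,z_n\) and \(\xi_{t,a}\), for \(t\in T\) and \(a\in A\). Require \((\xi_{t,a})_{a\in A}\) to be a unit \(s\)--\(t\) flow. By acyclicity, it is then the incidence vector of a path. Require also
\[
z_i\le\xi_{t_i,a}\quad(i\in E,\ a\in Z_i),\qquad
\sum_{t\in T}d_t\xi_{t,a}\le x(a)+D\quad(a\in A).
\]
Replace each of the \(m\) load inequalities by an equivalent integer one, and add \(O(m\log m)\) slack variables for it. By (P2), we obtain a binary description of \(\calI\) with \(O(m^2\log m)\) variables, to which Theorem~\ref{thm:main} applies. Its encoding length is polynomial in \(m\), so a circuit of size \(m^{O(1)}\) can check a guessed solution. The equivalence now follows from Corollary~\ref{cor:sizes}(b).
\end{proof}

\subsection{Worst-case size}

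\begin{lemma}[Counting]\label{lem:count}
At most \(2^{O(m^2)}\) independence systems on \([n]\) have a strong realisation with at most \(m\) arcs. The implied constant is absolute.
\end{lemma}

\begin{proof}
After deleting isolated vertices there are at most \(2m\) vertices, and \(n\le|T|\le m\). There are thus \(2^{O(m\log m)}\) choices for the digraph, the source, the terminals, the labelling of the primaries, and the set of zero-cost arcs. Once these are fixed, the realised system is determined by the signs of the linear forms
\[
d(U)-\kappa_a\qquad(U\subseteq T,\ a\in A),
\]
where \(\kappa_a=x(a)+D\). These are at most \(m2^m\) forms in the at most \(2m\) real variables \((d,\kappa)\).

Let \(\phi(h,p)\) be the largest number of sign vectors of \(h\) hyperplanes in \(\R^p\). A new hyperplane splits a face into at most three, and does so only if it meets that face. Hence \(\phi(h,p)\le\phi(h-1,p)+2\phi(h-1,p-1)\), and induction gives \(\phi(h,p)\le(2h+1)^p\). In our case this is \(2^{O(m^2)}\).
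\end{proof}

Any family of \(r\)-element sets, \(r\ge1\), can serve as \(\calF\). By Lemma~\ref{lem:count}, some such family requires
\begin{equation}\label{eq:lower}
\Omega\Bigl(\tbinom nr^{1/2}\Bigr)
\end{equation}
arcs. For fixed even \(r\), Corollary~\ref{cor:sizes}(c) is therefore optimal up to a factor \(O(\log n)\).

To match \eqref{eq:lower} at \(r=\lfloor n/2\rfloor\), we use Hansel's lemma \cite{hansel}. It states that the subsets of \([p]\) can be partitioned into \(\binom p{\lfloor p/2\rfloor}\) saturated chains with the following property. If \(X_1\subset\dots\subset X_\ell\) is one of the chains and \(1<j<\ell\), then the set \(X_j'\ne X_j\) strictly between \(X_{j-1}\) and \(X_{j+1}\) lies on a chain with \(\ell-2\) members.

\begin{lemma}[Short codes]\label{lem:code}
Every down-closed family \(\calD\subseteq2^{[p]}\), possibly empty, can be given a code of \(2\binom p{\lfloor p/2\rfloor}\) bits so that one circuit of size \(2^pp^{O(1)}\) computes the full membership table of \(\calD\) from its code.
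\end{lemma}

\begin{proof}
The family \(\calD\) meets a chain \(X_1\subset\dots\subset X_\ell\) in its first \(h\) members, for some \(h\). Let \(h'\) count the indices \(1<j<\ell\) with \(X_j'\in\calD\). If \(j\le h-1\), then \(X_j'\subset X_{j+1}\in\calD\). If \(j\ge h+2\), then \(X_j'\supset X_{j-1}\notin\calD\). Hence \(h-2\le h'\le h\).

Store \(h-h'\in\{0,1,2\}\) in two bits. The decoder processes the chains in order of increasing length. It computes \(h'\) from table entries already known, recovers \(h\), and fills in the entries of the current chain. This takes \(p^{O(1)}\) gates per chain.
\end{proof}

\begin{theorem}[Worst-case size]\label{thm:worst}
Every independence system on \(n\) elements has an outerplanar strong realisation with \(O(2^{n/2}n^{-1/4})\) arcs. For \(n\ge4\), some loopless system on \(n\) elements requires \(\Omega(2^{n/2}n^{-1/4})\) arcs in every strong realisation.
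\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:lower} with \(r=\lfloor n/2\rfloor\).

For the upper bound, assume that \(n\) is large and put \(R=2^{n/2}n^{-1/4}\). Partition \(E\) into \(E_1,E_2,E_3\) with \(|E_1|=\lceil\log_2R\rceil\) and \(|E_3|=p=\lfloor n/4\rfloor\). For \(X\subseteq E_1\) and \(Y\subseteq E_2\), the family
\[
\calD_{X,Y}=\{U\subseteq E_3:X\cup Y\cup U\in\calI\}
\]
is down-closed, so it has a code of \(O(2^p/\sqrt n)\) bits. Let \(c_X\in\{0,1\}^L\) be the concatenation of these codes over all \(Y\). Then
\[
L=O\Bigl(\frac{2^{n-|E_1|}}{\sqrt n}\Bigr)=O(R).
\]

We build a binary description in which \(z_1,\dots,z_n\) is the incidence vector of a set \(S\). With \(O(2^{|E_1|}+2^{|E_2|})=O(R)\) gates, compute the indicators \(\delta_X\) of \(S\cap E_1=X\) and \(\delta'_Y\) of \(S\cap E_2=Y\), for all \(X\) and \(Y\). Introduce a vector \(\zeta\) of \(L\) binary variables and impose the linear equations
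\[
\zeta=\sum_{X\subseteq E_1}\delta_Xc_X.
\]
They force \(\zeta=c_{S\cap E_1}\) and need no further variables. Using the \(\delta'_Y\) and \(O(L)\) gates, extract from \(\zeta\) the code of \(\calD_{S\cap E_1,S\cap E_2}\). With \(2^pp^{O(1)}=o(R)\) more gates, decode it and read the entry for \(S\cap E_3\). Require this entry to be \(1\).

The resulting equations have \(O(R)\) variables, and the incidence vector of \(S\) extends to a solution exactly when \(S\in\calI\). Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{A linear-size planar family for graphs}

For stable sets, Corollary~\ref{cor:sizes}(c) gives outerplanar realisations of size \(O(n\log n)\). Adding a third arc to each cut removes the logarithm, at the price of outerplanarity. Linear size is optimal because each primary needs an entering arc.

\begin{theorem}[Stable sets]\label{thm:graphs}
The stable sets of every simple graph \(H\) on \([n]\) have a strong realisation with \(15n+1\) arcs in a planar acyclic network of treewidth at most three.
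\end{theorem}

\begin{proof}
For each \(j\in[n]\), take four items of weights \(h\cdot11^{j-1}\), \(h=1,2,3,4\). Sums of items produce no carries in base \(11\). Put
\[
B_1=\dots=B_n=W/2,\qquad
\beta_i=11^{i-1}+2\sum_{j\text{ adjacent to }i}11^{j-1}<W/2.
\]
Modify the ladder as follows for each \(i\). Replace \(v_i\to t_i\) by a zero-cost path \(v_i,u_i',v_i',t_i\) through two new vertices, and call its middle arc \(f_i'\). Add arcs \(u_i\to u_i'\) and \(v_i'\to u_{i+1}\) of cost one. The path \(Z_i\), and its half unit of flow, now pass through \(e_i\), \(f_i\), and \(f_i'\). Of the \(W/2\) auxiliary units travelling from \(u_i\) to \(u_{i+1}\), send \(\beta_i\) along \(u_i,v_i,u_{i+1}\) and the rest along \(u_i,u_i',v_i',u_{i+1}\).

The network is acyclic, has \(15n+1\) arcs, and has unique zero-cost paths. Apart from the leaves, it arises from an outerplanar strip on the vertices \(a_j\) and \(u_j\) by substituting a gadget for each edge \(u_iu_{i+1}\). Together with that edge, the gadget is a subdivided wheel with hub \(u_i\) and rim \(v_i,u_i',v_i',u_{i+1}\). Gluing along an edge preserves planarity and treewidth at most three.

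Suppose that a good routing selects \(S\), and let \(i\in S\). Add to the set \(X_i\) of Lemma~\ref{lem:ladder} the vertices \(u_j'\) with \(j\le i\) and \(v_j'\) with \(j<i\). The arcs leaving it are now \(e_i,f_i,f_i'\). On these arcs the other terminals can place at most
\[
(n-i)D+W/2,\qquad\beta_i,\qquad W/2-\beta_i,
\]
respectively. These bounds sum to the demand outside the set. Hence each outside terminal uses exactly one of the three arcs, and these terminals meet all three bounds with equality. The later primaries fit only on \(e_i\).

The sets of items on \(e_i\), for \(i\in S\), are nested and all have weight \(W/2\), so they coincide. Their common complement \(L\) has digit sum \(5\) at every vertex. It thus contains either the pair \(\{1,4\}\) or the pair \(\{2,3\}\) there. For \(i\in S\), the items on \(f_i\) form a subset of \(L\) of weight \(\beta_i\). This forces \(\{1,4\}\) at \(i\) and \(\{2,3\}\) at every neighbour of \(i\). Hence \(S\) is stable.

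Conversely, let \(S\) be stable. Let \(L\) contain the pair \(\{1,4\}\) at the vertices of \(S\) and \(\{2,3\}\) elsewhere. Route the items outside \(L\) along the whole upper rail, and route \(L\) through \(u_1,\dots,u_{n+1}\), entering by \(a_0\to u_1\). At \(i\in S\), send a subset of weight \(\beta_i\) along \(u_i,v_i,u_{i+1}\), and the rest of \(L\) along \(u_i,u_i',v_i',u_{i+1}\). At \(i\notin S\), send all of \(L\) along the first of these paths. Route primary \(i\) on \(Z_i\) if \(i\in S\), and on \(Y_i\) otherwise. The three bounds hold with equality for \(i\in S\), and all other loads are bounded exactly as in Lemma~\ref{lem:ladder}.
\end{proof}

\section{Realisations with few demand values}

Without a restriction on the network, compression needs no large numbers.

\begin{theorem}[Two demand values]\label{thm:two}
If an independence system on \(n\) elements has a nondeterministic circuit of size \(C\), then it has an acyclic strong realisation with \(O(nC)\) arcs, demands in \(\{1,2\}\), costs in \(\{0,1\}\), and \(6x\) integral.
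\end{theorem}

\begin{proof}
We first write a formula \(\Phi\) in conjunctive normal form, with \emph{input} variables \(z_1,\dots,z_n\) and further \emph{witness} variables. Feed the circuit with new variables \(z_j'\), add the clauses \(\neg z_j\vee z_j'\), and express the gates and acceptance by clauses with at most three literals. Replace each unit clause \(\ell\) by \((\ell\vee\omega)\wedge(\ell\vee\neg\omega)\), with \(\omega\) new. As in \cite{tovey}, replace the occurrences of each repeated variable by distinct variables joined in a cycle of implications.

Now \(\Phi\) has size \(O(C)\), each clause has two or three literals, and each literal occurs at most twice. Each \(z_j\) occurs once, negatively. Since \(\calI\) is down-closed, \(\Phi\) is satisfiable with the incidence vector of \(S\) as input exactly when \(S\in\calI\).

Take copies \(\Phi_1,\dots,\Phi_n\). In each copy, create a separate \emph{resource} arc for each \(\neg z_j\) and for both literals of each witness variable. Element \(i\) owns the witness resources of \(\Phi_i\), and the resource of \(\neg z_i\) in every copy. Let \(Z_i\) run from \(s\) through a private vertex, then through all resources owned by \(i\), to a primary \(t_i\) of demand \(2\). The arcs of these paths have cost zero, and all arcs added below have cost one.

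Add an arc from \(s\) to each primary and an \emph{approach} from \(s\) to the tail of each resource. In every copy, add the following terminals:
\begin{itemize}
\item for each witness variable, a terminal of demand \(2\), entered from the heads of its two resources;
\item for each clause, a terminal of demand \(1\), entered from the heads of the resources of its literals;
\item for each witness resource, a padding terminal of demand \(1\), entered from the head of that resource and from \(s\).
\end{itemize}
The network is acyclic and has \(O(nC)\) arcs, and \(D=2\).

In \(x\), the primaries use their direct arcs. Each variable or clause terminal splits its demand equally among its resources, reaching them by the approaches. An input resource then carries \(1/2\), and a witness resource carries between \(1\) and \(2\). Its padding terminal raises this to exactly \(2\), again by the approach, and receives the rest of its demand directly. All flow values are multiples of \(1/6\).

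Suppose that a good routing selects \(S\ne\emptyset\). Fix \(i\in S\) and consider \(\Phi_i\). Since \(Z_i\) is used, each witness resource has room for at most \(2\) more units. Every path to a variable or clause terminal contains one of that terminal's resources. For each witness variable, choose such a resource on its path and declare that literal false. This resource is full. Also, no clause terminal fits on the resource of \(\neg z_j\) when \(j\in S\). Every clause terminal therefore uses the resource of a true literal of its clause, and \(S\in\calI\).

Conversely, let \(S\in\calI\), and use one satisfying assignment in all copies. Route each variable terminal through its false literal and each clause terminal through a true literal, using the approaches. Route the primaries in \(S\) on their zero-cost paths and all other terminals directly. Witness resources carry at most \(4\), and all other arcs carry at most \(2\). The routing is good and selects exactly \(S\).
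\end{proof}

With a single demand value, (P2) can be tested by a maximum-flow computation: scale the demands to \(1\), round the allowances down, and subtract the selected paths. Polynomial-size realisations then give polynomial-size deterministic circuits. The \(3\)-colourable edge sets of complete graphs thus show that two values are needed in Theorem~\ref{thm:two}, unless \(\mathsf{NP}\subseteq\mathsf{P/poly}\).

The next theorem shows unconditionally that bounded treewidth and a bounded number of demand values cannot be combined at polynomial size.

\begin{theorem}[Treewidth and demand values]\label{thm:values}
There are a constant \(\gamma>0\) and infinitely many cubic graphs \(H\) with the following property. If \(H\) has \(n\) vertices, and its stable sets have a strong realisation with \(m\) arcs, treewidth \(\tau\), and \(q\) distinct demand values, then
\[
q\tau\log m\ge\gamma n.
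\]
\end{theorem}

\begin{proof}
Take cubic expanders, in which every set of \(h\le n/2\) vertices is left by at least \(\eta h\) edges for a fixed \(\eta>0\) \cite{hlw}. By the separator property of treewidth \cite{rs}, there is a partition \(V=X\cup V_1\cup V_2\) such that \(s\in X\), \(|X|\le\tau+2\), no arc joins \(V_1\) and \(V_2\), and each \(V_h\) contains at most \(2n/3\) primaries. Let \(E_h\) index the primaries in \(V_h\). Let \(A_1\) be the set of arcs with an end in \(V_1\), and put \(A_2=A\setminus A_1\).

We may assume that \(|X|/n\) is below a small constant, since otherwise the claim is immediate. The smaller of \(E_1,E_2\) has at least \(n/3-|X|\) elements. Thus \(H\) has at least \(\eta(n/3-|X|)-3|X|=\Omega(n)\) edges between \(E_1\) and \(E_2\). Choose greedily among them an induced matching \(p_1p_1',\dots,p_\mu p_\mu'\), with \(p_\ell\in E_1\), \(p_\ell'\in E_2\), and \(\mu=\Omega(n)\). For each \(U\subseteq[\mu]\), fix a good routing \(P^U\) that selects the stable set
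\[
S_U=\{p_\ell:\ell\in U\}\cup\{p_\ell':\ell\notin U\}.
\]
Call the auxiliary terminals and the unselected primaries \emph{free}. The \emph{signature} of \(U\) records three numbers for each \(v\in X\) and each demand value \(\delta\):
\begin{itemize}
\item for \(h=1,2\), the number of selected terminals in \(V_h\) of demand \(\delta\) whose path last meets \(X\) at \(v\);
\item the net number of paths of free terminals of demand \(\delta\) leaving \(v\) on arcs of \(A_1\).
\end{itemize}
There are at most \((2m+1)^{3q(\tau+2)}\) signatures. It suffices to show that the \(2^\mu\) sets \(U\) have different signatures.

Suppose that \(U\) and \(U'\) have the same signature and \(U\not\subseteq U'\). The set \(S^*=(S_U\cap E_1)\cup(S_{U'}\cap E_2)\) contains an edge of \(H\). Route its members on their zero-cost paths. After its last visit to \(X\), a path to \(V_h\) uses only arcs of \(A_h\). By (P1), its earlier part is determined by that last vertex of \(X\). The load of \(S^*\) therefore agrees with that of \(S_U\) on \(A_1\), and with that of \(S_{U'}\) on \(A_2\).

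For each \(\delta\), count on each arc the paths of free terminals of demand \(\delta\), using \(P^U\) on \(A_1\) and \(P^{U'}\) on \(A_2\). This integer vector has the same net inflows as the count for \(P^U\) on \(V_1\). It has the same net inflows as the count for \(P^{U'}\) on \(V_2\) and, by equality of signatures, on \(X\). It thus decomposes into paths from \(s\), one to each terminal of demand \(\delta\) not indexed by \(S^*\).

The combined routing has the loads of \(P^U\) on \(A_1\) and of \(P^{U'}\) on \(A_2\), so it is good. It selects a superset of \(S^*\), contradicting (P2).
\end{proof}

\section{Series-parallel digraphs}\label{sec:sp}

A \emph{two-terminal series-parallel digraph} has a start and an end vertex. It is a single arc, or it is composed from two smaller such digraphs. A series composition identifies the end of the first with the start of the second. A parallel composition identifies the two starts and the two ends.

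Consider a strong realisation of \(\calI\) on such a digraph with start \(s\), and fix a decomposition. Call the digraphs occurring in it \emph{pieces}. For a piece \(H\), let \(T_H\) be the set of terminals at its inner vertices, and let \(x_H\) be the flow entering its end on arcs of \(H\).

A path \emph{crosses} \(H\) if it contains a start--end path of \(H\). By (P1), all paths \(Z_i\) that cross \(H\) do so along the same path \(Q_H\). Such a piece \emph{tolerates} \(\delta\ge0\) if \(T_H\) can be routed inside \(H\) from its start so that all loads are at most \(x+D\), even after \(\delta\) is added along \(Q_H\). A piece that tolerates \(\delta\) tolerates all smaller values.

\begin{lemma}[Singletons and pairs]\label{lem:pairs}
Every singleton belongs to \(\calI\). A pair \(\{i,j\}\) belongs to \(\calI\) if and only if every piece crossed by both \(Z_i\) and \(Z_j\) tolerates \(d_{t_i}+d_{t_j}\).
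\end{lemma}

\begin{proof}
Necessity follows by restricting a good routing to the piece.

Now let \(S\) consist of one primary terminal, or of two that satisfy the condition. Call \(U\subseteq T\setminus T_H\) \emph{admissible} for \(H\) if \(d(U)\le x_H+D\), and \(U\cap S\) consists exactly of the members of \(S\) whose zero-cost paths cross \(H\). We prove the following by induction on \(H\). If \(U\) is admissible, then, inside \(H\), the terminals of \(T_H\) can be served from the start and the members of \(U\) can be sent from start to end, so that all loads are at most \(x+D\) and the members of \(S\) follow their zero-cost paths.

This is clear for a single arc. Suppose that \(H\) is \(H_1\) followed by \(H_2\). Put \(U_1=U\cup(T_H\setminus T_{H_1})\). Flow conservation gives \(x_{H_1}=x_H+d(T_H\setminus T_{H_1})\), and \(x_{H_2}=x_H\). A path from \(s\) crosses \(H_2\) exactly when it crosses \(H\). It crosses \(H_1\) exactly when it crosses \(H\) or ends at an inner vertex of \(H\) that is not inner in \(H_1\). Hence \(U_1\) is admissible for \(H_1\), and \(U\) is admissible for \(H_2\). Concatenate the two routings.

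Suppose that \(H\) is the parallel composition of \(H_1\) and \(H_2\), so \(x_H=x_{H_1}+x_{H_2}\). By (P1), we may assume that the zero-cost paths of all members of \(U\cap S\) cross \(H_1\). There are two cases.
\begin{itemize}
\item If \(d(U\cap S)\le x_{H_1}+D\), start with \(U_1=U\cap S\). Add members of \(U\) one at a time while \(d(U_1)<x_{H_1}\) and \(U_1\ne U\). Then \(d(U_1)\le x_{H_1}+D\) and \(d(U\setminus U_1)\le x_{H_2}+D\). Apply induction to both branches.
\item Otherwise \(d(U\cap S)>D\), so \(S\) is a pair contained in \(U\). By hypothesis \(H_1\) tolerates \(d(S)\), which routes \(S\) and \(T_{H_1}\) in \(H_1\). Since \(d(U\setminus S)\le x_{H_2}\), induction applies to \(H_2\) and \(U\setminus S\).
\end{itemize}

Finally, \(U=T\setminus T_G\) contains at most the end vertex of \(G\) and has \(d(U)=x_G\). It is admissible for \(G\). We obtain a good routing in which all members of \(S\) use their zero-cost paths, and (P2) applies.
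\end{proof}

\begin{theorem}[Series-parallel obstruction]\label{thm:sp}
If \(\calI\) is strongly realised on a two-terminal series-parallel digraph whose start is the source, then \(\calI\) is loopless and its forbidden pairs form a chordal graph.
\end{theorem}

\begin{proof}
Looplessness is part of Lemma~\ref{lem:pairs}. Suppose that the forbidden pairs contain an induced cycle of length at least four. Let \(i\) be a vertex of least demand on it, and let \(j,k\) be its two neighbours on the cycle. By (P1), \(Z_i\cap Z_j\) and \(Z_i\cap Z_k\) are prefixes of \(Z_i\). We may assume that the first is contained in the second.

By Lemma~\ref{lem:pairs}, some piece crossed by \(Z_i\) and \(Z_j\) does not tolerate \(d_{t_i}+d_{t_j}\). The path \(Z_k\) crosses this piece too. Since \(d_{t_k}\ge d_{t_i}\), the piece does not tolerate \(d_{t_j}+d_{t_k}\). Thus \(\{j,k\}\) is forbidden and is a chord of the cycle, a contradiction.
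\end{proof}

In particular, the stable sets of \(C_5\), the worked example of \cite{afrasyab}, have no realisation in this class.

\section{Discussion and limitations}

The bounds of Theorems~\ref{thm:worst} and~\ref{thm:graphs} concern arcs. They are possible because \(m\) demands can carry on the order of \(m^2\) useful bits, and Lemma~\ref{lem:count} shows that they can carry no more. The number of bits needed to specify an arbitrary system is not reduced. For families in \(\NPpoly\), however, Corollary~\ref{cor:sizes}(b) and Theorem~\ref{thm:two} give instances whose entire encoding has polynomial length.

The ladder relies on exact subset sums. Our proof applies to the allowance \(x+D\) in the definition, and it does not extend to \(x+(1+\varepsilon)D\) for a fixed \(\varepsilon>0\). Theorem~\ref{thm:sp} gives a necessary condition and is not claimed to be a characterisation.

\section{Conclusion}

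Outerplanar networks realise every finite independence system. They attain the optimal worst-case number of arcs up to a constant factor, and for each individual system their size is at most nearly quadratic in that of the best acyclic network. Planarity, bounded genus, and any treewidth bound of at least two therefore exclude no system, whereas directed series-parallel structure does.

Three questions remain. Do the stable sets of every graph have an outerplanar realisation of linear size? Can the factor \(n\) in Theorem~\ref{thm:two} be removed? Exactly which systems are realised by two-terminal series-parallel digraphs?

\end{document}
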